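# When Can Peer Review Pay for Itself? A Sharp Noise Threshold for Rating and Endogenous Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In the peer review model of Xiao, Dörfler and van der Schaar, the only reward for writing good reviews is to receive good reviews later. Their analysis assumes that review quality is reported without error. It leaves open the effect of inaccurate reports and the choice of the best matching rule. We study both questions for fully rational agents, reports with additive noise, concave benefits, and convex costs whose curvature is positive and smallest at zero effort.

We determine exactly how much noise such a system can survive at any fixed discount factors. The answer is given by a number $\Gamma$, defined through a one-period variational problem. If $\Gamma<1$, effort is zero forever in every equilibrium of every mechanism in which reviewers see their own reports. If $\Gamma>1$, a finite rating system has an equilibrium with positive quality in every population with enough agents of each known type. Types may be private if they differ only in cost and the type with strictly lowest curvature is a positive fraction of the population. For identical, sufficiently patient agents and noise with bounded score, $\Gamma$ equals $g=(\beta/\kappa)\,\delta\sqrt{I/(1-\delta^2)}$. Here $\beta$ and $\kappa$ are the marginal benefit and cost curvature at zero, $\delta$ is the discount factor, and $I$ is the Fisher information of a report. For identical agents with linear benefit and quadratic cost, as $\delta\to1$ with $g>1$ fixed, the best sustainable quality is of order $(1-1/g)^2$. An explicit rule attains it within an absolute constant.

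## 1 Introduction

Peer review lets a community evaluate more work than its experts could read. Since reviewers are rarely paid, Xiao, Dörfler and van der Schaar [1] proposed to reward them in kind. A rating summarizes each agent's past reviews, and agents with higher ratings are matched to better reviewers. With exact reports, they showed that agents holding simple conjectures about the future converge to a steady state, which can have positive effort. They closed by asking what inaccurate or biased reports would do, and which matching rule maximizes review quality.

Noise creates a circular problem. A reviewer works only if its report changes the reviews it will receive, and noisier reports require larger changes. But the reviews received are just the reviews written, rearranged. Thus effort needs prizes, and the prizes are made of effort. If this loop loses strength on each pass, nothing can be sustained.

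This paper computes the gain $\Gamma$ of the loop, optimized over all mechanisms. Under the assumptions of Section 3, our main result is that **peer review collapses when $\Gamma<1$, and is sustainable in a large population of known types when $\Gamma>1$** (Theorems 1 and 2). The collapse holds for every population size, and even for a designer with unlimited memory who knows all types. The positive result needs only finitely many ratings and a fixed matching rule. Neither result takes a limit in the discount factors.

We evaluate $\Gamma$ in closed form for patient agents and noise with bounded score (Theorem 3). We also show that matching like with like, the principle behind the baseline rule of [1], falls far short of the threshold. Under Laplace noise, its noise tolerance stays bounded however patient the agents are, while the optimal tolerance grows as $(1-\delta)^{-1/2}$.

Two extensions return to the goals of [1]. When agents differ only in cost and the best type is a positive fraction of the population, adverse selection does not move the threshold (Theorem 4). In the linear-quadratic model with identical, patient agents, we find the best review quality up to an absolute constant throughout the range above the threshold (Theorem 5).

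Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the threshold, and Section 5 constructs the mechanisms. Section 6 gives numerical values, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

### 2.1 Ratings and Matching

Social norms sustain cooperation under exogenous random matching [2]. With binary service quality and a fixed reporting error, they approach efficiency as agents become patient [3]. Endogenous matching on review ratings was proposed in [1], and a static form of investing for a better partner appears in [4]. In contrast, we combine continuous effort, noisy reports and fixed patience, and we optimize over the mechanism. Our rating update is a repeated rank-order tournament [5] whose prizes are produced by the contestants.

### 2.2 Repeated Games with Imperfect Monitoring

We use promised continuation values, as in [6]. Folk theorems [7] fix the noise and let patience grow. Cooperation can fail despite patience when incentives require destroying value [8], [9], and Proposition 1 is an argument of that kind. The fact that small efforts have first-order benefits and second-order costs also drives cooperation in [10].

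The closest work is by Sugaya and Wolitzky [11], [12]. In [11], a variance decomposition bounds incentives in terms of discounting and monitoring precision, and a folk theorem shows tightness in a double limit. In [12], related bounds are obtained for many players. These results cover general games and identify the order of magnitude at which cooperation fails. The second-moment case of our Theorem 1 is a relative of their variance argument. Our contribution is the exact boundary for peer review at fixed discount factors, which to our knowledge is new. Theorem 3 shows that our variance bound gives this boundary for some parameters and not for others.

### 2.3 Catalytic Majorization

Aubrun and Nechita [13] showed that inequalities between all $\ell_p$ norms characterize, up to closure, majorization with the help of a catalyst. Turgut [14] constructed catalysts from polynomials with positive coefficients. We borrow both ideas. Our catalyst is the distribution of stakes across reviewers, and we must also combine different incentive schemes for different values of $p$.

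### 2.4 Other Works on Peer Review

Payments to reviewers can be financed by auctioning review slots [15]. The collapse condition in [16] concerns the effort of authors when verification is scarce. We study the effort of reviewers when there is no outside reward.

## 3 Model

### 3.1 Basic Setup

There are $N\ge2$ agents, each with a type $\tau$ from a finite set. We omit type subscripts when no confusion can arise. In [1], effort $e$ costs $c(e)$ and produces quality $q(e)$. We let the agent choose the quality $x\in[0,\bar x]$ directly, at cost $C(x)=c(q^{-1}(x))$. Each slot $t=0,1,\ldots$ proceeds as follows.

- The designer draws a **matching**. Each product has at most one reviewer, each reviewer has at most one product, and nobody reviews its own product.
- The agents simultaneously choose **qualities** $x_i^t$.
- Agent $i$ obtains $b(y_i^t)-C(x_i^t)$. Here $y_i^t$ is its reviewer's quality, or $0$ if it has no reviewer.
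- Each agent's review generates a **report** $r_i^t=x_i^t+\xi_i^t$.

An unmatched reviewer may still write a review, which generates a report and benefits nobody. Remark 2 shows that our constructions can do without this convention.

**Assumption 1 (Cost and Benefit).** The cost is twice continuously differentiable, with $C(0)=C'(0)=0$ and $C''\ge\kappa:=C''(0)>0$. The benefit is concave and strictly increasing, with $b(0)=0$ and $\beta:=b'(0)<\infty$. We write $h=\beta/\kappa$.

The curvature condition is additional to the assumptions of [1]. Given those, it holds whenever $c''\ge c''(0)>0$, and in particular for quadratic costs.

**Assumption 2 (Noise).** Given the types, the errors $\xi_i^t$ are independent of one another and of the past. For each type they have a positive, absolutely continuous density $f$ whose derivative has finite total variation $\mathrm{TV}(f')$. The score $S=-f'(\xi)/f(\xi)$ has finite Fisher information $I=\mathbb ES^2$.

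Gaussian, logistic and Laplace errors qualify, with any mean. We write $F$ for the distribution function, $S_+=\max(S,0)$ and $S_-=\max(-S,0)$. Note that $\mathbb ES=0$.

### 3.2 Information

#### 3.2.1 The designer

The designer sees all reports and commits to a **mechanism**. This is any randomized, history-dependent rule for matching agents and exchanging unverifiable messages with them. The designer knows the list of types. Each result states whether it must also know who has which type.

#### 3.2.2 Each agent

An agent knows its type and its past choices. Unless stated otherwise, it sees its own report at the end of each slot, as it can through its rating in [1]. Its quality affects what others observe only through that report. Thus the report is the author's honest but imperfect perception of the review, and the true benefit is not observed separately.

### 3.3 Payoffs and Equilibrium

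An agent maximizes $\mathbb E\sum_t\delta^t[b(y^t)-C(x^t)]$, where $\delta\in(0,1)$ depends on its type. In place of the conjectural equilibrium of [1], we use Nash equilibrium, or Bayesian Nash equilibrium when types are random. Mixed strategies are allowed.

### 3.4 The Design Problem

The designer chooses a mechanism and an equilibrium to maximize the average review quality

$$Q=\limsup_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_i\mathbb E\,x_i^t .$$

Zero effort by everyone is always an equilibrium. The first question is whether any other outcome is.

## 4 The Noise Threshold

A **test** is a bounded measurable function $z\ge0$ with $\mathbb Ez(\xi)=1$. It describes how a report multiplies the value promised to a reviewer. Its incentive power is $a(z)=(\mathbb E[z(\xi)S])_+$. A **random test** $Z$ is a lottery over finitely many tests, independent of $\xi$.

**Definition 1 (Loop Gain).** For each type and each $p\in[1,\infty)$, let

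$$\Lambda_p=\sup_Z\frac{\delta\,\|a(Z)\|_p}{\|Z(\xi)\|_p-\delta}.$$

The loop gain of the system is

$$\Gamma=\inf_{p\ge1}\ \max_\tau\ h_\tau\Lambda_{p,\tau}.$$

The numerator measures the effort induced, and the denominator measures the prizes needed to keep the promises. Hölder's inequality and $\|Z(\xi)\|_p\ge1$ give

$$\Lambda_p\le\frac{\delta}{1-\delta}\|S_+\|_{p/(p-1)},\qquad\text{so}\qquad \limsup_{p\to\infty}\Lambda_p\le\frac{\delta\,\mathbb ES_+}{1-\delta}.\tag{1}$$

For each type we also put

$$G=\frac{\delta}{\sqrt{1-\delta^2}},\qquad g=hG\sqrt I .$$

**Theorem 1 (Collapse).** *If $\Gamma<1$, then for every $N$, every mechanism and every equilibrium, $x_i^t=0$ almost surely for all $i$ and $t$. This holds whether types are known or private. If $\max_\tau g_\tau<1$, it holds even when reports are hidden from the reviewers.*

*Proof:* See Appendix B. ∎

**Theorem 2 (Viability).** *Suppose $\Gamma>1$ and the designer knows the agents' types. There are $c>0$ and $n_0$ such that, whenever each type has at least $n\ge n_0$ agents, some mechanism has an equilibrium with total quality at least $cn$ in every slot. The mechanism has a finite set of ratings independent of $n$, a constant number of agents at each rating, and a fixed matching rule that depends only on ratings.*

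*Proof:* See Section 5.2. ∎

For a single type, $\Gamma=h\Lambda$ with $\Lambda=\inf_p\Lambda_p$.

**Theorem 3 (Closed Form).** *For every type, $\Lambda\le\Lambda_2\le G\sqrt I$. If $\psi=\psi(\xi)$ has mean $0$, variance $1$ and $\|\psi\|_\infty\le G/4$, then $\Lambda\ge G\,\mathbb E[\psi S]$. Moreover:*

- *$\Lambda=G\sqrt I$ whenever $4\|S\|_\infty\le G\sqrt I$;*
- *$\Lambda/(G\sqrt I)\to1$ as $\delta\to1$, for every noise law;*
- *$\Lambda<G\sqrt I$ whenever $\delta<3/5$, for every noise law.*

*Proof:* See Appendix B. ∎

Hence $\Gamma=\max_\tau g_\tau$ if all types satisfy the first condition. It holds for Laplace noise when $\delta\ge0.971$, and for logistic noise when $\delta\ge0.99$.

**Remark 1 (Scope).** Theorem 2 asserts the existence of an equilibrium, not convergence to it. Near the threshold, $c$ may be small and $n_0$ large. We do not settle the boundary case $\Gamma=1$.

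## 5 Design of Matching Rules

### 5.1 Inefficiency of Matching Like with Like

In the large-population analysis of [1], each agent is reviewed by a peer with the same rating and the same quality. Any rule that keeps this feature under noise is subject to the following limit.

**Proposition 1.** *Suppose that in equilibrium an agent never expects, given its information, to receive a higher quality than it supplies in the same slot. If*

$$\mathbb E(hS_--1)_+<(1-\delta)/\delta,$$

*then it always supplies zero quality.*

*Proof:* See Appendix C. ∎

If $h\|S_-\|_\infty\le1$, such rules fail at every discount factor. The proposition concerns this matching principle. It does not cover every lottery among neighbors with unequal qualities.

### 5.2 Design of Rules That Reach the Threshold

**Definition 2 (Rating Scheme).** A scheme is a finite set of ratings. Rating $k$ has a type, a mass $n_k>0$ and an **entitlement** $y_k\ge0$. It also has probabilities $P_{kl}(u)$ of moving to ratings $l$ of the same type, measurable in $u\in(0,1)$. We require

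$$\sum_kn_k\int_0^1P_{kl}(u)\,du=n_l.$$

With $U=F(\xi)$, the **values** $v_k$ and **supplies** $x_k$ are defined by

$$v_k=y_k+\delta\sum_l\mathbb E[P_{kl}(U)]\,v_l,\qquad x_k=h\delta\Big(\sum_l\mathbb E[P_{kl}(U)S]\,v_l\Big)_+ .\tag{2}$$

We run a scheme by the **rank rule**. Agents with rating $k$ are sorted by their reports and divided into equal cells. Within each cell, fixed proportions, chosen at random, move to each new rating. The proportions follow $P_{kl}(u)$, with $u$ the quantile of the cell. The number of agents at each rating therefore never changes.

The entitlements must be paid out of the supplies. We say that $(x_k)$ **covers** $(y_k)$ if

$$\sum_kn_k(y_k-w)_+<\sum_kn_k(x_k-w)_+\qquad\text{for all }w\in[0,\max_ky_k].\tag{3}$$

By continuity, (3) then holds on a slightly longer compact interval. Hence it survives small changes of $n$, $x$ and $y$.

**Lemma 1 (Implementation).** *Given a scheme, suppose that $C'(\hat x_k)=\kappa x_k$ has a solution $\hat x_k<\bar x$ for each $k$. Let $\Delta_k$ be the largest difference of values between two successors of $k$, and let $b_*=\min_\tau b_\tau/\beta_\tau$. Suppose that*

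1. *$\beta\Delta_k\,\mathrm{TV}(f')<\kappa$ for each $k$;*
2. *$(b_*(\hat x_k))$ covers $(y_k+C(\hat x_k)/\beta)$.*

*After an arbitrarily small change of the masses and a discretization of the transitions, the following holds for all large multiples $n$ of a fixed integer. With $nn_k$ agents at rating $k$, the rank rule and some fixed matching rule have an equilibrium in which rating $k$ supplies a constant quality, as close to $\hat x_k$ as desired.*

**Lemma 2 (A Self-Financing Scheme).** *If $\Gamma>1$, there is a scheme whose supplies cover its entitlements.*

*Proof of Lemmas 1 and 2:* See Appendix C. ∎

Lemma 2 is the main step. For each $p$, Definition 1 yields a scheme whose supplies exceed its entitlements in $p$th moment. Such a scheme may still promise a few reviews better than any it produces. We combine schemes for different $p$, at many different scales, so that they pay one another's prizes.

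*Proof of Theorem 2:* Take the scheme of Lemma 2 and multiply its entitlements by a small $s>0$. Its values and supplies are multiplied by $s$ as well. In terms of the original supplies,

$$\Delta_k=O(s),\qquad b_*(\hat x_k)=sx_k+o(s),\qquad C(\hat x_k)=o(s).$$

So Lemma 1 applies for some fixed small $s$, and some $\hat x_k$ is positive. Use the largest admissible multiple that the population can fill. Make the remaining agents **inert**, meaning that their reports are ignored. They supply zero. ∎

**Remark 2 (Every Product Can Be Reviewed).** Add $N+2$ inert agents of any types. If $j$ products and $j$ reviewers are unmatched, let $j$ of the added agents review those products and be reviewed by those reviewers. The other added agents review one another in a cycle. Everyone now writes and receives exactly one review, and no incentive changes.

**Remark 3 (Bias).** The rank rule is unaffected by a bias common to all reports in a slot, even one that is unknown and varies over time.

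### 5.3 Two Extensions

#### 5.3.1 Private types

Suppose the designer cannot tell who the capable reviewers are. It can ask for volunteers and put them through a probation. The reviews written during probation pay the less capable agents to stay out.

**Theorem 4 (Adverse Selection).** *Suppose all types share $\delta$, $b$ and $f$, type 1 has the strictly smallest $\kappa$, and $\Gamma>1$. For each $\phi\in(0,1)$ there are $c>0$ and $L$ such that the following holds for all large $N$. There is a mechanism that does not observe types, together with strategies in which no agent uses the others' types. These strategies form an equilibrium at every type profile with at least $\phi N$ agents of type 1, and give total quality at least $cN$ in every slot $t\ge L$.*

*Proof:* See Appendix C. ∎

#### 5.3.2 The best review quality

Consider identical agents with $b(y)=\beta y$ and $C(x)=\kappa x^2/2$. Let $\bar x=2h$, the quality at which cost equals benefit. Fix the shape of the noise, and let its scale grow with $\delta$ so that $g$ stays constant. Let $Q^*(\delta)$ be the supremum of $Q$ over all population sizes, mechanisms and equilibria.

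**Theorem 5 (Optimal Quality).** *In this setting, for every $g>1$,*

$$\frac3{16}\,h\Big(1-\frac1g\Big)^2\le\liminf_{\delta\to1}Q^*(\delta)\le\limsup_{\delta\to1}Q^*(\delta)\le2^{15}\,h\Big(1-\frac1g\Big)^2 .$$

*Proof:* See Appendix D. ∎

The constants are not optimized. The lower bound comes from the following rule, given here in its limiting form. It has a parameter $\alpha>0$, and each agent has a **standing** $R\in[0,1]$.

1. Draw $V$ uniformly from $(0,1)$. The agent's **task** is $X=R/V$ if $V>R$, and $X=0$ otherwise.
2. Let $\psi$ be the truncated, standardized score corresponding to the rank of its report. Update the standing to
$$R'=\delta R+(1-\delta)\frac{\alpha}{1+\alpha}+\sqrt{\frac{1-\delta^2}{1+\alpha}}\;X\psi .\tag{4}$$
3. With a fixed probability, send its product to a reviewer whose current task equals $R$. With a further probability that refunds its cost, send it to a reviewer whose task equals $X$.

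Each agent then supplies quality proportional to its task. Since every positive task exceeds the reviewer's standing, the prizes are written by agents of lower standing than those who receive them.

## 6 Illustrative Results

Consider identical agents and noise $\sigma\xi_0$, where $\xi_0$ is standard Gaussian, Laplace or logistic. Table 1 compares the critical noise scale with the upper bound that Proposition 1 gives for matching like with like. The Gaussian entries use Theorem 3 with $\xi_0$ clipped at $\pm1.5$ and $\pm5$, respectively, and then standardized.

**Table 1.** Critical value of $\sigma/h$ for positive review quality.

| Noise | Like with like, $\delta=0.99$ | Best mechanism, $\delta=0.99$ | Like with like, $\delta=0.999$ | Best mechanism, $\delta=0.999$ |
|---|---|---|---|---|
| Gaussian | below 1.73 | 6.89 to 7.02 | below 2.45 | 22.34 |
| Laplace | below 1 | 7.02 | below 1 | 22.34 |
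| Logistic | below 1 | 4.05 | below 1 | 12.90 |

Extra patience barely raises the bound for like-with-like matching. In contrast, a tenfold increase in the horizon $1/(1-\delta)$ roughly triples the noise that the best mechanism can tolerate.

## 7 Conclusion

Under additive noise and our curvature assumption, a large peer review system that pays in reviews has a sharp limit of viability. No mechanism sustains effort when $\Gamma<1$, and finite rating systems do when $\Gamma>1$. We evaluated the limit for patient agents and extended it to private costs. In the patient linear-quadratic limit, we also found the best quality up to a constant factor.

It remains open to find the exact optimal quality, the smallest viable population, and the threshold when benefits or discount factors are private. Strategic reports by authors are another natural next step.

## Appendix A: Properties of Best Responses

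For bounded measurable $\varphi$, let $J(e)=\mathbb E\varphi(\xi+e)$ and $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$. Then $J'(e)=-\int\varphi(r)f'(r-e)\,dr$. Since $\int f'=0$,

$$J'(0)=\mathbb E[\varphi(\xi)S],\qquad |J'|\le\operatorname{osc}\varphi\cdot\mathbb E|S|,\qquad \operatorname{Lip}(J')\le\operatorname{osc}\varphi\cdot\mathrm{TV}(f').\tag{5}$$

Fix an equilibrium and an agent, and write time as a subscript. Let $\mathcal F_t$ be the agent's information just after choosing $x_t$, and let $\mathbb E_t$ be the corresponding conditional expectation. Put

$$V_t=\sum_{j\ge t}\delta^{j-t}[b(y_j)-C(x_j)],\qquad W_t=\mathbb E_tV_t,\qquad m_t=\mathbb E_tW_{t+1}.$$

**Lemma 3.** *Almost surely,*

$$0\le W_t=\mathbb E_tb(y_t)-C(x_t)+\delta m_t,\tag{6}$$

$$\kappa x_t\le\delta\,(\mathbb E_t[V_{t+1}S_t])_+ .\tag{7}$$

*If the agent sees its reports, $V_{t+1}$ can be replaced by $W_{t+1}$ in (7).*

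*Proof:* The equality in (6) is the tower property. On the event $\{W_t<0\}$, the agent could switch to zero quality forever and obtain at least $0$. So this event is null.

Let $\varphi_t(r)=\mathbb E[V_{t+1}\mid\mathcal F_t,r_t=r]$. The agent can replace $x_t$ by $x$ and afterwards behave as though it had chosen $x_t$. This changes neither its current benefit nor the law of later play given $\mathcal F_t$ and $r_t$. Apply this deviation to a countable dense set of $x$. It follows that $x_t$ almost surely maximizes

$$-C(x)+\delta\int\varphi_t(r)f(r-x)\,dr.$$

If $x_t>0$, the left derivative at $x_t$ is nonnegative. Then (5) and $C'(x)\ge\kappa x$ give (7). If $x_t=0$, (7) is trivial. Finally, if the agent sees $r_t$, then $S_t$ is $\mathcal F_{t+1}$-measurable. ∎

## Appendix B: Proof of Results in Section 4

*Proof of Theorem 1:* Choose $p$ with $\max_\tau h_\tau\Lambda_{p,\tau}<1$. Take $\lambda<1$ close to $1$, and put $\ell=\lambda^{-1/p}$. For an agent $i$ and a type $\tau$, define the following norm on processes:

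$$\|X\|^p=\sum_t\lambda^t\,\mathbb E\big[|X_t|^p\,\mathbf 1\{i\text{ has type }\tau\}\big].$$

Write $W^+_t=W_{t+1}$. Then $\|m\|\le\|W^+\|\le\ell\|W\|$. We claim that

$$\kappa\|x\|\le\Lambda_p\big(\|W^+\|-\delta\|m\|\big).\tag{8}$$

Where $m_t=0$, we have $W_{t+1}=0$ and hence $x_t=0$. This settles the case $\|m\|=0$.

Where $m_t>0$, the function $z=\mathbb E[W_{t+1}\mid\mathcal F_t,\xi_t]/m_t$ of $\xi_t$ is a test, and (7) reads $\kappa x_t\le\delta m_ta(z)$. Draw the slot and the history with weights $\lambda^tm_t^p/\|m\|^p$. Let $(A,B)$ be the resulting mean of $(a(z)^p,\mathbb Ez(\xi)^p)$. It is finite, so it lies in the closed convex hull of such pairs. Definition 1 therefore gives

$$\delta A^{1/p}\le\Lambda_p(B^{1/p}-\delta).$$

Also $\kappa\|x\|\le\delta\|m\|A^{1/p}$, and $\|m\|B^{1/p}\le\|W^+\|$ by Jensen's inequality. This proves (8).

Next, (6) gives $0\le W_t\le\beta\mathbb E_ty_t+\delta m_t$, so

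$$\|W\|\le\beta\|y\|+\delta\|m\|.\tag{9}$$

In particular, $\|W\|\le\beta\|y\|/(1-\delta\ell)$ and $\|W^+\|-\delta\|m\|\le\beta\|y\|+(\ell-1)\|W\|$. By (8),

$$\|x\|\le h\Lambda_p\Big(1+\frac{\ell-1}{1-\delta\ell}\Big)\|y\|.$$

For $\lambda$ near $1$, the factor on the right is below $1$ for every type. Raise to the power $p$ and sum over agents and types. Each review is received at most once, so $\sum\|y\|^p\le\sum\|x\|^p<\infty$. Hence every $\|x\|$ is zero.

*Hidden reports.* Take $p=2$, and enlarge $\mathcal F_t$ by the agent's reports before slot $t$. Define $\hat W$ and $\hat m$ using this larger information. By (7) and Cauchy–Schwarz,

$$\kappa\|x\|\le\delta\sqrt I\,\big(\|\hat W^+\|^2-\|\hat m\|^2\big)^{1/2}\le G\sqrt I\,\big(\|\hat W^+\|-\delta\|\hat m\|\big).$$

The last step uses

$$(A-\delta B)^2-(1-\delta^2)(A^2-B^2)=(\delta A-B)^2\ge0.\tag{10}$$

Although $\hat W$ may be negative, $\mathbb E_t[\hat W_tC(x_t)]=W_tC(x_t)\ge0$. Therefore

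$$\|\hat W\|\le\|\hat W+C(x)\|\le\beta\|y\|+\delta\|\hat m\|.$$

These are (8) and (9) with $G\sqrt I$ in place of $\Lambda_p$, and the proof ends as before. ∎

*Proof of Theorem 3:* Cauchy–Schwarz gives $a(z)^2\le I(\mathbb Ez^2-1)$. Applying (10) with $A=\|Z(\xi)\|_2$ and $B=1$ yields $\Lambda_2\le G\sqrt I$.

For the lower bound, we may assume $j:=\mathbb E[\psi S]>0$. Put $\varepsilon=1/G$ and $d=1/\|\psi\|_\infty\ge4\varepsilon$. Then $1+\varepsilon^2=\delta^{-2}$ and $1/\delta-\delta=\delta\varepsilon^2$. It suffices to find, for each $p$, a random test with

$$\|Z(\xi)\|_p\le1/\delta,\qquad \|a(Z)\|_p\ge\varepsilon j.$$

For $p\le2$, the test $1+\varepsilon\psi$ does this.

For $p>2$, let $K_p=2^p-1-p$. We have

$$p/2\le K_p\le(p/2)\,4^{p-2}.\tag{11}$$

Indeed, each of the two differences vanishes at $p=2$, has positive derivative there, and is convex for $p\ge2$. Also $(1+t)^p\le1+pt+K_pt^2$ on $[-1,1]$, because the Taylor remainder divided by $t^2$ increases with $t$.

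Let $Z=1+d\psi$ with probability $\pi=p\varepsilon^2/(2d^2K_p)$, and $Z=1$ otherwise. By (11), $\pi\le1$ and

$$\|Z(\xi)\|_p^p\le1+\frac{p\varepsilon^2}2\le\delta^{-p},\qquad \|a(Z)\|_p^p=(\varepsilon j)^p\,\frac{(p/2)(d/\varepsilon)^{p-2}}{K_p}\ge(\varepsilon j)^p.$$

The first listed claim follows with $\psi=S/\sqrt I$. The second follows by approximating $S/\sqrt I$ in $L^2$ by bounded $\psi$. For the third, (1) and $\mathbb ES_+=\mathbb E|S|/2$ give $\Lambda\le\delta\sqrt I/(2(1-\delta))$. This is below $G\sqrt I$ when $\delta<3/5$. ∎

## Appendix C: Proof of Results in Section 5

*Proof of Proposition 1:* Let $W^*=\sup_t\operatorname{ess\,sup}W_t$ and $D=W^*-W_{t+1}\in[0,W^*]$. By (7), $\beta x_t\le h\delta\,\mathbb E_t[DS_-]$. Using (6) and $\mathbb E_ty_t\le x_t$,

$$W_t\le\delta W^*+\delta\,\mathbb E_t[D(hS_--1)]\le\delta\big(1+\mathbb E(hS_--1)_+\big)W^*.$$

The last factor is below $1$. So $W^*=0$, and (7) gives $x_t=0$. ∎

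*Proof of Lemma 1:*

*Integer class sizes.* Divide $(0,1)$ into $D$ equal cells $c$, and replace $P_{kl}$ by its average on each cell. This preserves $v$. The supplies converge as $D\to\infty$, since the averages converge in $L^2$.

The flows $\nu_{kcl}=n_kP_{kl}(c)/D$ satisfy

$$\sum_l\nu_{kcl}=n_k/D,\qquad \sum_{k,c}\nu_{kcl}=n_l.$$

These linear equations in $(\nu,n)$ have rational coefficients. Hence there are arbitrarily close rational solutions with the same zeros. The hypotheses survive both changes. Take $n$ so that all $n\nu_{kcl}$ are integers, and move exactly that many agents from cell $c$ of rating $k$ to rating $l$.

*Incentives.* Suppose all other agents at rating $k$ supply a common quality, and one agent supplies $e$ more. Let $J_k(e)$ be its expectation of $\beta v_l$ at its next rating $l$. This function does not depend on the common quality. At $e=0$ the agent's rank is uniform, so (2) gives

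$$\beta v_k=\beta y_k+\delta J_k(0).$$

As $n\to\infty$, its relative rank converges almost surely to $F(\xi)$. By (5) and dominated convergence, $\delta J_k'(0)_+\to\kappa x_k$. Define $\tilde x_k$ by $C'(\tilde x_k)=\delta J_k'(0)_+$. Then $\tilde x_k\to\hat x_k$.

Suppose the matching gives rating $k$ the expected benefit $B_k=\beta y_k+C(\tilde x_k)$ when the others supply $\tilde x$. By (5) and hypothesis 1, the function

$$x\mapsto B_k-C(x)+\delta J_k(x-\tilde x_k)$$

is strictly concave. Its maximum is attained at $\tilde x_k$ and equals $\beta v_k$.

No deviation changes the class sizes, so each agent faces a discounted Markov decision problem on its own rating. We have just verified its Bellman equation. Thus $\tilde x$ is optimal after every history.

*Matching.* We use two facts from [17, Sections 2.C and 4.B].

- For nonnegative vectors of equal length, $y=Ax$ for some doubly substochastic $A$ if and only if $\sum(y_i-w)_+\le\sum(x_i-w)_+$ for all $w\ge0$.
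- Every doubly substochastic matrix is a mixture of partial permutation matrices.

For large $n$, hypothesis 2 therefore gives a doubly substochastic matrix on the agents with $\sum_jA_{ij}b_*(\tilde x_j)=B_i/\beta_i$. Average it over row and column permutations within ratings, so that it is constant on blocks. In each diagonal block, spread each diagonal entry evenly over the other entries of its row. This preserves the row sums, the column sums and the benefits. The true benefit of agent $i$ is now at least $B_i$. Scale its row down to obtain equality, and draw the matching afresh from this matrix in each slot. ∎

*Proof of Lemma 2:* We may multiply the masses of a scheme by a positive constant, multiply its entitlements and supplies together by a positive constant, and take disjoint unions of schemes.

*Step 1: for each $p\ge1$, some scheme has $\sum n_kx_k^p>\sum n_ky_k^p$.* Choose a type and a random test with

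$$h\delta\|a(Z)\|_p>\|Z(\xi)\|_p-\delta.$$

By uniform approximation, assume that each test takes finitely many values. Put $\mu=1/\|Z(\xi)\|_p\le1$. With independent copies $(Z_t,\xi_t)$, define $M_0=1$ and $M_{t+1}=\mu M_tZ_t(\xi_t)$. Then $\mathbb EM_t^p=1$.

Let the ratings be the possible triples $(t,M_t,Z_t)$ for $0\le t\le T$, with their probabilities as masses. After date $T$, the process restarts at date $0$. Let the entitlement be $(1-\delta\mu)M_t$ for $t<T$, and $M_T$ at date $T$. By backward induction, the value is $M_t$ plus a function of $t$ alone. So the supply is $h\delta\mu M_ta(Z_t)$ for $t<T$, and zero at date $T$. Thus

$$\sum_kn_k(x_k^p-y_k^p)=T\big[(h\delta\mu\|a(Z)\|_p)^p-(1-\delta\mu)^p\big]-1,$$

which is positive for large $T$.

*Step 2: some scheme has $\max x_k>\max y_k$.* By (1) and $\Gamma>1$, some type has $h\delta\,\mathbb ES_+>1-\delta$. Start with entitlement $0$. For the next $T$ slots, give entitlement $1$ if the initial score was positive, and $0$ otherwise. Then restart. The initial supply is $h\delta\,\mathbb ES_+(1-\delta^T)/(1-\delta)$, which exceeds $1$ for large $T$.

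*Step 3: encoding by polynomials.* Call the scheme of Step 2 scheme 1. For all $\omega<1$ close enough to $1$, it satisfies $\omega\max x_k>\max y_k/\omega$. Hence it satisfies

$$\sum_kn_k(\omega x_k)^p>\sum_kn_k(y_k/\omega)^p\tag{12}$$

for all $p\ge p_0$, where $p_0$ can be kept fixed as $\omega$ increases. By Step 1 and compactness of $[1,p_0]$, we can choose $\omega$ and schemes $1,\ldots,J$ so that, for each $p\ge1$, at least one of them satisfies (12).

Round each positive supply down, and each positive entitlement up, to a power of $\omega$. Call the results $x_k^\circ$ and $y_k^\circ$. Rescale each scheme by a power of $\omega$ so that all $x_k^\circ\le1$ and all $y_k^\circ<1$, with $\max x_k^\circ=1$ in scheme 1. For scheme $j$, define the polynomial

$$H_j(\zeta)=\sum_{k:\,x_k^\circ>0}n_k\zeta^{\log_\omega x_k^\circ}-\sum_{k:\,y_k^\circ>0}n_k\zeta^{\log_\omega y_k^\circ}.$$

Then $H_1(0)>0$. By (12), some $H_j$ is positive at each $\zeta=\omega^p\in(0,\omega]$.

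Let $d\ge1$ bound all the degrees, and add $H_0(\zeta)=\zeta^{d-1}(\zeta-\omega)$, which is positive for $\zeta>\omega$. It represents replacing a review by a chance $\omega$ of a review one level higher.

*Step 4: combining the schemes.* Consider the forms $\tilde H_j(u,v)=v^dH_j(u/v)$ for $0\le j\le J$. At each point of the segment $u,v\ge0$, $u+v=1$, at least one of them is positive. Hence $\sum_j(\tilde H_j)_+\tilde H_j>0$ on the segment.

Replace each continuous function $(\tilde H_j)_+$ by its Bernstein polynomial of a common large degree. These are forms with nonnegative coefficients. By uniform convergence, the sum stays positive.

Pólya's theorem [18, Theorem 56] states that a form positive on this segment has only positive coefficients after multiplication by a high enough power of $u+v$. Apply it and set $v=1$. We obtain polynomials $A_j$ with nonnegative coefficients such that

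$$H=\sum_{j=0}^JA_jH_j$$

has nonnegative coefficients and $H(0)>0$.

For each $j\ge1$ and each nonzero term $\alpha\zeta^i$ of $A_j$, take a copy of scheme $j$ with masses multiplied by $\alpha$ and entitlements multiplied by $\omega^i$. Form the union of these copies.

For $w\ge0$, let $T_w$ be the linear functional on polynomials with $T_w(\zeta^i)=(\omega^i-w)_+$. Since $(\omega t-w)_+\le\omega(t-w)_+$ for $t\ge0$, we have $T_w(A_0H_0)\le0$. So for $0\le w<1$, the union satisfies

$$\sum_kn_k\big[(x_k-w)_+-(y_k-w)_+\big]\ge T_w(H-A_0H_0)\ge H(0)(1-w)>0.$$

All its entitlements are below $1$, so (3) holds. ∎

*Proof of Theorem 4:* We may assume there are at least two types. Here $\Gamma=h_1\Lambda$, so the construction of Theorem 2 applies to type 1 alone, at any small scale $s$. It can be run with any large multiple of some number $D_0$ of agents. Let $\bar V=O(s)$ be the positive value to type 1 of a uniformly random position in it.

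Let $f_0>0$ be the noise density at its median. Fix $L$ with $\phi h_1f_0L\ge2$. We choose $s$ small after $L$, and $N$ large after $s$.

*The mechanism.* Each agent volunteers or declines. If the number $m$ of volunteers is below $\phi N-1$, everyone becomes inert. Otherwise, let $m'$ be the largest multiple of $2^LD_0$ not exceeding $m$, and choose $m'$ volunteers at random as candidates.

In each of the first $L$ slots, the half of the remaining candidates with the higher reports stays. The survivors then take random positions in the rating system. Volunteers receive no other reviews. The reports of those who decline or are dropped are ignored.

*Probation.* Let $d_t$ be the derivative of a candidate's probability of staying with respect to its quality, when all candidates supply the same quality. By (5), $d_t\to f_0$ as $m\to\infty$. Define

$$U_L=\bar V,\qquad C_1'(x_t)=\delta d_tU_{t+1},\qquad U_t=\tfrac{\delta}{2}U_{t+1}-C_1(x_t).$$

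For small $s$, (5) makes each round's problem strictly concave. So these qualities are best responses for type 1.

Letting $m\to\infty$ and then $s\to0$, we have $U_t\sim(\delta/2)^{L-t}\bar V$ and $b(x_t)\sim h_1\delta f_0U_{t+1}$. The reviews that one candidate writes during probation are therefore worth

$$\sum_{t<L}(\delta/2)^tb(x_t)\sim2h_1f_0L\,U_0.$$

Each decliner can be assigned its own candidate with probability at least $m'/N\ge\phi/2$. By the choice of $L$, lowering this probability lets us give every decliner any prescribed value in $[0,U_0]$.

*Self-selection.* Fix $s$. As $m\to\infty$, a volunteer's benefits and transition probabilities converge, uniformly in its own quality by (5). So its optimal value, if its type is $\tau$, converges to some $u_\tau\ge0$, with $u_1=\lim U_0$.

In the limiting problem all values are $O(s)$. By (5), all optimal qualities are then $O(s)$. The first quality is positive, since staying has positive value and $C_\tau'(0)=0$. For small $s$ and $\tau\ne1$, qualities in this range are feasible for type 1, and $C_\tau>C_1$ at the positive ones. Type 1 could copy type $\tau$ and earn strictly more. Hence $u_\tau<u_1$.

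Give every decliner the value $(u_1+\max_{\tau\ne1}u_\tau)/2$. For large $N$, type 1 strictly prefers to volunteer and every other type strictly prefers to decline. A single deviation leaves $m\ge\phi N-1$, so this is an equilibrium at every stated type profile. The $m'/2^L$ survivors supply total quality proportional to their number. ∎

## Appendix D: Proof of Theorem 5

Choose units so that $\beta=\kappa=h=1$, and put $\rho=1-\delta^2$. Then $g^2=\delta^2I/\rho$, the law of $S/\sqrt I$ is fixed, and $\mathrm{TV}(f')=O(\rho)$. All limits are taken as $\delta\to1$.

*Lower bound.* Fix a bounded $\psi$ with mean $0$, variance $1$ and $\mathbb E[\psi S]=\gamma\sqrt I$, where $\gamma$ is as close to $1$ as we wish. Put $\omega=\sqrt{1+\alpha}/(\gamma g)$, and suppose that $\zeta>0$ satisfies

$$\omega(1+\alpha)+\zeta/2<1.\tag{13}$$

Use the task rule and the update (4) on a grid in $[0,1]$ of mesh at most $\rho$. Round $X$ down, and round $R'$ randomly to an adjacent grid point without bias. Set $X=0$ unless $R\in[\eta,1-\eta]$, where $\eta=2\sqrt\rho\,\|\psi\|_\infty$. This keeps $R'$ in $[0,1]$.

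The ratings are the pairs $(R,X)$ in the support of a stationary law, with that law as masses. Set the entitlement to $y=\zeta\omega R$. Since $\mathbb E[R'\mid R,X]$ equals $\delta R$ plus a constant, (2) gives

$$v=\zeta\omega R/\rho+\text{constant},\qquad x=\zeta X<2.$$

Thus $\Delta_k=O(\rho^{-1/2})$, and hypothesis 1 of Lemma 1 holds for $\delta$ near $1$.

We next find the limiting stationary law. Uniformly in $R$, we have $\mathbb E[X^2\mid R]=R(1-R)+o(1)$. Expand $\mathbb E[(R')^k-R^k]=0$ to second order, with remainder $O(\rho^{3/2})$, and divide by $\rho$. For each $k\ge1$, this gives

$$(\alpha+k)\,\mathbb ER^k-(\alpha+k-1)\,\mathbb ER^{k-1}\to0.$$

So $\mathbb ER^k\to\alpha/(\alpha+k)$, and the law of $R$ converges to the density $\alpha R^{\alpha-1}$ on $(0,1)$.

In the limit, given $R$, the task has density $R/X^2$ on $(R,1)$. Its marginal density on $(0,1)$ is therefore $\alpha X^{\alpha-1}/(1+\alpha)$, with the remaining mass at $0$. For $\varphi(t)=(t-w)_+$ with $w\ge0$, the limit laws satisfy

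$$\mathbb E\varphi(\zeta R)=(1+\alpha)\,\mathbb E\varphi(\zeta X).\tag{14}$$

The quantity to be covered obeys

$$y+x^2/2\le\omega(\zeta R)+(\zeta/2)(\zeta X)\le\zeta(\omega+\zeta/2)<\zeta.$$

Since $\varphi$ is convex, $\varphi(0)=0$ and $\omega+\zeta/2<1$,

$$\mathbb E\varphi(y+x^2/2)\le\omega\,\mathbb E\varphi(\zeta R)+(\zeta/2)\,\mathbb E\varphi(\zeta X).$$

By (13) and (14), the limit of the right side is below the limit of $\mathbb E\varphi(x)$. The gap is bounded away from zero for $w\in[0,\zeta(\omega+\zeta/2)]$. All these expectations are 1-Lipschitz in $w$, so they converge uniformly. Hence hypothesis 2 holds for $\delta$ near $1$.

Lemma 1 now gives average quality approaching $\zeta\alpha/(1+\alpha)^2$. Let $\gamma\to1$, and let $\zeta$ approach the bound in (13). Then

$$\liminf Q^*\ge2\Big(1-\frac{(1+\alpha)^{3/2}}g\Big)\frac{\alpha}{(1+\alpha)^2}.$$

Put $u=1-1/g$ and $\alpha=u/3$. We have $(1+\alpha)^{3/2}\le e^{u/2}\le(1-u/2)^{-1}$ and $1/g\le(1-u/2)^2$. So the bracket is at least $u/2$. As $(1+\alpha)^2\le16/9$, the bound is at least $3u^2/16$.

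*Upper bound.* Put $\varepsilon=1-g^{-2}\le2(1-1/g)$. If $\varepsilon>1/64$, the trivial bound $Q\le2$ suffices. Otherwise let $\theta=64\varepsilon^2\le\varepsilon$. All error terms below are uniform over populations, mechanisms and histories.

For an agent in slot $t$, write

$$R=\rho W_t,\qquad R'=\rho W_{t+1},\qquad M=\mathbb E_tR',\qquad \bar y=\mathbb E_ty_t,\qquad x=x_t.$$

Then $R,R',M\in[0,4]$, and (6) gives

$$R-M=\rho\,(\bar y-x^2/2-R/2)+o(\rho).\tag{15}$$

We use the potential $\Phi(R)=R^2/2-R^3/48-\theta R$. On $[0,4]$ it satisfies $\Phi''=1-R/8\in[1/2,1]$.

*Incentives raise the potential.* Let $D=R'-M$. For every real $\chi$,

$$\Phi(R')-\Phi(M)-\Phi'(M)D\ge\chi D-\frac{\chi^2}{2\max\{\Phi''(M)-|\chi|/2,\ 1/2\}}.$$

Indeed, if $|D|>4|\chi|$, the left side is at least $D^2/4\ge\chi D$. Otherwise, the displayed maximum is a lower bound for $\Phi''$ between $M$ and $R'$, and we complete the square.

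Take $\chi=\Phi''(M)\rho xS_t/(\delta I)$. By (7) and the definition of $g$,

$$\mathbb E_t[\chi D]\ge\Phi''(M)\rho x^2/g^2,\qquad \mathbb E_t\chi^2=\Phi''(M)^2\rho x^2/g^2.$$

Also $|\chi|\le2\sqrt\rho\,|S_t|/\sqrt I$. Dominated convergence and (15) give

$$\mathbb E_t\Phi(R')-\Phi(M)\ge\rho\,\Phi''(R)\,\frac{x^2}{2g^2}-o(\rho).$$

Convexity gives $\Phi(R)-\Phi(M)\le\Phi'(R)(R-M)$. On $[0,4]$ we also have $\Phi''/g^2+\Phi'\ge1-\varepsilon-\theta$. Combining these facts with (15),

$$\frac{\mathbb E_t\Phi(R')-\Phi(R)}{\rho}\ge(1-\varepsilon-\theta)\frac{x^2}2-\Phi'(R)\Big(\bar y-\frac R2\Big)-o(1).\tag{16}$$

*Prizes can offset only so much.* Put $d=\bar y-R$. Then

$$\Phi'(R)\Big(\bar y-\frac R2\Big)=\frac{\bar y^2-d^2}2-\frac{R(\bar y^2-d^2)}{32}-\frac{\theta(\bar y+d)}2.$$

Since $\bar y\le2$, we have $R\bar y^2=\bar y^3-d\bar y^2\ge\bar y^3/2-d^2$. Also $Rd^2\le4d^2$ and $-\theta d/2\le(d^2+\theta^2)/4$. Hence

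$$\Phi'(R)\Big(\bar y-\frac R2\Big)\le\Psi(\bar y)+\frac{\theta^2}4,\qquad \Psi(y)=\frac{y^2}2-\frac{y^3}{64}-\frac{\theta y}2.\tag{17}$$

On $[0,2]$, the function $\Psi$ is convex, with $\Psi(0)=0$ and $\Psi\ge-\theta^2/4$. So $\Psi(\bar y)\le\mathbb E_t\Psi(y_t)$. Since each review is received at most once,

$$\sum_i\Psi(y_i^t)\le\sum_i\big(\Psi(x_i^t)+\theta^2/4\big).$$

*Averaging.* Let $\langle\cdot\rangle$ denote the expected average over agents and the first $T$ slots. The left side of (16) telescopes. By (17) and the last display,

$$\frac\theta2\langle x\rangle\le\Big\langle\frac{(\varepsilon+\theta)x^2}2-\frac{x^3}{64}\Big\rangle+\frac{\theta^2}2+o(1)+O\Big(\frac1{\rho T}\Big).$$

Finally,

$$\frac{(\varepsilon+\theta)x}{2}-\frac{x^2}{64}\le4(\varepsilon+\theta)^2\le16\varepsilon^2=\frac\theta4.$$

Let $T\to\infty$ and then $\delta\to1$. We obtain $\limsup Q^*\le2\theta=128\varepsilon^2\le512(1-1/g)^2$. ∎

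## References

[1] Y. Xiao, F. Dörfler, and M. van der Schaar, "Incentive design in peer review: Rating and repeated endogenous matching," arXiv:1411.2139, 2014.

[2] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, vol. 59, 1992.

[3] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323, 2013.

[4] M. Peters and A. Siow, "Competing premarital investments," *Journal of Political Economy*, vol. 110, 2002.

[5] E. Lazear and S. Rosen, "Rank-order tournaments as optimum labor contracts," *Journal of Political Economy*, vol. 89, 1981.

[6] D. Abreu, D. Pearce, and E. Stacchetti, "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, vol. 58, 1990.

[7] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

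[8] D. Abreu, P. Milgrom, and D. Pearce, "Information and timing in repeated partnerships," *Econometrica*, vol. 59, 1991.

[9] Y. Sannikov and A. Skrzypacz, "Impossibility of collusion under imperfect monitoring with flexible production," *American Economic Review*, vol. 97, 2007.

[10] Y. Kamada and M. Kandori, "Revision games," *Econometrica*, vol. 88, 2020.

[11] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica*, vol. 91, pp. 1727–1761, 2023.

[12] T. Sugaya and A. Wolitzky, "Repeated games with many players," working paper, February 2026.

[13] G. Aubrun and I. Nechita, "Catalytic majorization and $\ell_p$ norms," *Communications in Mathematical Physics*, vol. 278, 2008.

[14] S. Turgut, "Catalytic transformations for bipartite pure states," *Journal of Physics A*, vol. 40, 2007.

[15] S. Srinivasan and J. Morgenstern, "Auctions and peer prediction for academic peer review," arXiv:2109.00923, 2021.

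[16] L. You, L. Cao, and I. Gurevych, "Preventing the collapse of peer review requires verification-first AI," arXiv:2601.16909, 2026.

[17] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[18] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.
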